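# How Many Kernelized Cumulants Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonnier, Oberhauser and Szabó showed that the full sequence of kernelized cumulants determines a probability measure. We show that almost all of this sequence can be discarded. Under their hypotheses, degree one together with an arbitrarily sparse set of higher degrees can determine the measure, and the square degrees alone detect independence. We identify the arithmetic obstructions to such statements, which gives an exact criterion for periodic sets of degrees. For a characteristic kernel, any single cumulant determines every measure with at least three points in its support, and three is optimal. Finally, for $d$ variables with non-atomic laws and characteristic kernels, the vanishing of one cross cumulant is equivalent to a factorization of the joint law exactly when each variable appears in it at least $d-1$ times.

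## 1 Introduction

A statistic that is computed in practice involves few cumulants, and few cumulants can miss a difference between two laws. For example, coins with biases $p$ and $1-p$ have the same variance in every feature space. Knowing that all cumulants together determine a law therefore leaves open which of them can be omitted. We study this question for cumulants in a reproducing kernel Hilbert space (RKHS).

**Kernelized cumulants.** For characteristic kernels, the maximum mean discrepancy (MMD) separates probability measures (Gretton et al., 2012), and the Hilbert–Schmidt independence criterion (HSIC) detects dependence between two variables (Lyons, 2013; Gretton, 2015; Szabó and Sriperumbudur, 2018). The closest work to ours is Bonnier et al. (2023), who place both statistics in an infinite sequence of kernelized cumulants. Their main theorems characterize distributions and independence by this sequence, for kernels that need only separate points. Their tests use one cumulant of degree two or three, a situation these theorems do not cover. The degree-two test is due to Makigusa (2020), whose consistency argument needs the population discrepancy to be positive.

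The cumulant in which each of $d$ variables appears once embeds the interaction measure of Streitberg (1990); see Sejdinovic et al. (2013) and Liu et al. (2023). It vanishes when the joint law factorizes, but the converse fails for $d\ge3$ (Sejdinovic et al., 2013; Guella, 2026).

**Gaps in cumulant sequences.** On the real line, only Gaussian laws have finitely many nonzero cumulants (Marcinkiewicz, 1939). Fryntov (1988) characterizes Gaussian laws through gaps in the cumulant sequence, and Chen et al. (2020) bound such gaps using zeros of the moment generating function. We also use these zeros, but to compare two arbitrary laws.

**Contribution.** We strengthen both characterization theorems of Bonnier et al. (2023).

- With their hypotheses unchanged, sparse sets of degrees characterize distributions (Theorem 2) and independence (Theorem 5). Both results come with a converse.
- With a characteristic kernel, one cumulant of any degree characterizes distributions, apart from laws on at most two points (Theorem 3).
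- With characteristic kernels and non-atomic marginals, we determine exactly which sets of multi-indices characterize distributions (Theorem 4) and independence (Theorem 6), and which single cumulants characterize factorization (Theorem 7).

The last result also corrects their independence theorem for $d\ge3$; see Section 2.

**Limitations.** Our results concern identification, and we prove no rates. Theorems 2 and 5 leave undecided those degree sets for which some arithmetic class is infinite but not large in the sense of Definition 2.

**Outline.** Section 2 fixes notation. Section 3 states the results and gives examples. Appendix A collects technical tools, and Appendix B proves the theorems.

## 2 Cumulants and their embeddings

Throughout, $\mathcal X_1,\dots,\mathcal X_d$ are Polish spaces, and $k_j$ is a bounded continuous kernel on $\mathcal X_j$ with (separable) RKHS $\mathcal H_j$. A kernel $k$ is *point-separating* if $x\mapsto k(x,\cdot)$ is injective. It is *characteristic* if its mean embedding is injective on probability measures. We write $\gamma,\eta$ for Borel probability measures on $\mathcal X_1\times\dots\times\mathcal X_d$, and $(X_1,\dots,X_d)\sim\gamma$.

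Let $P(m)$ be the set of partitions of $[m]=\{1,\dots,m\}$, and put $c_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$. The joint cumulant of bounded scalar random variables is
$$
\operatorname{cum}(W_1,\dots,W_m)=\sum_{\pi\in P(m)}c_\pi\prod_{B\in\pi}\mathbb E\prod_{l\in B}W_l
=\partial_{z_1}\cdots\partial_{z_m}\log\mathbb E e^{\sum z_lW_l}\Big|_{z=0}.
$$
It is symmetric and multilinear, and it vanishes if its arguments split into two independent groups. We write $\operatorname{cum}_m(W)$ when all arguments equal $W$.

A multi-index $\mathbf i\in\mathbb N^d\setminus\{0\}$ has degree $\deg\mathbf i=\sum_j i_j$ and support $\{j:i_j>0\}$. It is *mixed* if its support has at least two elements. The positive integers are denoted by $\mathbb N_+$.

**Definition 1 (Kernelized cumulants; Bonnier et al., 2023).** Let $m=\deg\mathbf i$, and let $Y=(Y_1,\dots,Y_m)$ list each $X_j$ exactly $i_j$ times. For $\pi\in P(m)$, let $\gamma^{\mathbf i}_\pi$ be the law obtained from that of $Y$ by making the blocks of $\pi$ independent, keeping the law of each block and the order of the coordinates. Put
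$$
\nu^{\mathbf i}(\gamma)=\sum_{\pi\in P(m)}c_\pi\gamma^{\mathbf i}_\pi,\qquad
\kappa^{\mathbf i}(\gamma)=\int k^{\otimes\mathbf i}(y,\cdot)\,d\nu^{\mathbf i}(\gamma)(y),
$$
where $k^{\otimes\mathbf i}=k_1^{\otimes i_1}\otimes\dots\otimes k_d^{\otimes i_d}$. We call $\nu^{\mathbf i}(\gamma)$ the cumulant measure and $\kappa^{\mathbf i}(\gamma)$ the kernelized cumulant.

For bounded Borel functions $g_l$ we have
$$
\int g_1\otimes\dots\otimes g_m\,d\nu^{\mathbf i}(\gamma)=\operatorname{cum}\big(g_1(Y_1),\dots,g_m(Y_m)\big).\tag{1}
$$
When each $g_l$ lies in the corresponding RKHS, this number equals $\langle\kappa^{\mathbf i}(\gamma),g_1\otimes\dots\otimes g_m\rangle$.

**Theorem 1 (Bonnier et al., 2023, Theorem 2).** *If the kernels are point-separating, then $\gamma=\eta$ if and only if $\kappa^{\mathbf i}(\gamma)=\kappa^{\mathbf i}(\eta)$ for all $\mathbf i$.*

Their Theorem 3 states that joint independence is equivalent to $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$. This holds for $d=2$. For $d\ge3$ the index set must be enlarged, for instance to all mixed indices. Indeed, if $X_1$ is independent of a non-constant $X_2=X_3$, then all cumulants with $\mathbf i\in\mathbb N_+^3$ vanish. Our proofs use neither theorem.

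## 3 Characterizations by few cumulants

For point-separating kernels, the relevant notion of size for a set of degrees is the following.

**Definition 2 (Large set).** A set $E\subseteq\mathbb N_+$ is *large* if the closure of $\{m\theta:m\in E\}$ in $\mathbb R^r/\mathbb Z^r$ has positive Haar measure whenever $r\ge1$ and $1,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$.

Suppose $E$ has positive upper Banach density, that is, it fills a fixed positive proportion of some arbitrarily long intervals. Then $E$ is large, because $(m\theta)$ equidistributes uniformly over long intervals. By Weyl's theorem, the positive values of a non-constant integer polynomial with positive leading coefficient also form a large set.

### 3.1 Characterizing probability measures

For $\Lambda\subseteq\mathbb N_+$ and positive integers $g\mid q$, put $\Lambda_{g,q}=\{m\in\Lambda:\gcd(m,q)=g\}$.

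**Theorem 2 (Sparse degrees characterize distributions).** *Let $1\in\Lambda\subseteq\mathbb N_+$.*

1. *Suppose that every $\Lambda_{g,q}$ is large and that the kernels are point-separating. Then $\gamma=\eta$ if and only if $\kappa^{\mathbf i}(\gamma)=\kappa^{\mathbf i}(\eta)$ whenever $\deg\mathbf i\in\Lambda$.*
2. *If some $\Lambda_{g,q}$ is finite, this equivalence fails for the linear kernel on $[-1,1]$.*

Degree one cannot be omitted, since all higher cumulants of a point mass vanish. If $\Lambda$ is eventually periodic, each $\Lambda_{g,q}$ is finite or large, so the criterion is necessary and sufficient. Theorem 1 is the case $\Lambda=\mathbb N_+$.

**Example 3.1 (Cumulants versus moments).** Item 1 applies to $\Lambda=\{1\}\cup\bigcup_n\{a_n,\dots,a_n+n\}$, however fast $a_n$ grows. There is no such result for moments: by the Müntz–Szász theorem, moments with degrees in $\Lambda$ determine the laws on $[0,1]$ only if $\sum_{m\in\Lambda}1/m=\infty$.

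**Example 3.2 (Residue classes).** Let $p$ be prime. The degrees congruent to $0$ or $1$ modulo $p$ suffice. To find such a degree in the class $(g,q)$, take $g$ if $p\mid g$. Otherwise take $gu$, with $u$ coprime to $q$ and $gu\equiv1\pmod p$. In contrast, the set of all degrees not divisible by $p$ does not suffice.

For a characteristic kernel, the mean embedding determines the law by definition. Every other cumulant turns out to do so as well, without help from the mean.

**Theorem 3 (One cumulant characterizes distributions).** *Let $d=1$, let the kernel be characteristic, and let $m\ge2$. If the support of $\gamma$ has at least three points, then for every $\eta$,*
$$
\kappa^{(m)}(\gamma)=\kappa^{(m)}(\eta)\quad\Longleftrightarrow\quad\gamma=\eta .
$$
*For every $m\ge2$, this fails for some laws on two points.*

Thus $\|\kappa^{(m)}(\gamma)-\kappa^{(m)}(\eta)\|$ is a metric on the laws with at least three support points. This gives the missing validity condition for the statistic of Makigusa (2020), and for the statistics $d^{(2)}$ and $d^{(3)}$ of Bonnier et al. (2023).

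**Theorem 4 (Multi-indices that characterize distributions).** *Let the kernels be characteristic and let $I$ be a set of multi-indices.*

1. *Suppose every non-empty $S\subseteq[d]$ is the support of a member of $I$. If $\gamma$ has non-atomic marginals and $\kappa^{\mathbf i}(\gamma)=\kappa^{\mathbf i}(\eta)$ for all $\mathbf i\in I$, then $\gamma=\eta$.*
2. *If some non-empty $S$ is not such a support and the spaces are uncountable, this implication fails.*

So exactly $2^d-1$ cumulants are needed, and only their supports matter.

**Example 3.3 (Atoms matter when $d\ge2$).** Let $\beta=\frac12(\delta_0+\delta_1)$, let $\lambda$ be uniform on $[2,3]$, and put
$$
\gamma_\pm=\tfrac12(\beta^{\otimes2}+\lambda^{\otimes2})\pm\tfrac18(\delta_0-\delta_1)^{\otimes2}.
$$
The two laws have the same marginals. For $f,g$ centered under these marginals, set $B=\frac14(f(0)+f(1))(g(0)+g(1))$ and $C=\frac18(f(0)-f(1))(g(0)-g(1))$. Then $\mathbb E_\pm f(X_1)g(X_2)=B\pm C$, while the sign-dependent part of $\mathbb E_\pm f(X_1)^2g(X_2)^2$ is $\pm4BC$. The signs cancel in $\mathbb Ef^2g^2-\mathbb Ef^2\,\mathbb Eg^2-2(\mathbb Efg)^2$. Hence $\kappa^{(2,2)}(\gamma_+)=\kappa^{(2,2)}(\gamma_-)$, and "non-atomic" cannot be replaced by "infinitely supported" in Theorem 4.

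### 3.2 Characterizing independence

From now on let $d\ge2$. Independence requires fewer degrees than equality in law.

**Theorem 5 (Sparse degrees characterize independence).** *Let $\Lambda\subseteq\mathbb N_+$.*

1. *Suppose that $\Lambda\cap q\mathbb N$ is large for every $q\ge1$ and that the kernels are point-separating. Then $X_1,\dots,X_d$ are jointly independent if and only if $\kappa^{\mathbf i}(\gamma)=0$ for all mixed $\mathbf i$ with $\deg\mathbf i\in\Lambda$.*
2. *If some $\Lambda\cap q\mathbb N$ is finite, this equivalence fails for linear kernels on $[-1,1]$.*

For instance, one may take the squares, or the multiples of any fixed integer.

**Theorem 6 (Multi-indices that characterize independence).** *Let the kernels be characteristic and let $I$ be a set of mixed multi-indices.*

1. *Suppose every $S\subseteq[d]$ with $|S|\ge2$ is the support of a member of $I$, and every marginal of $\gamma$ has infinite support. Then $X_1,\dots,X_d$ are jointly independent if and only if $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in I$. For finite $I$, it is enough that each marginal has at least $\max_{\mathbf i\in I}\prod_j(i_j+1)$ support points.*
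2. *If some $S$ with $|S|\ge2$ is not such a support and the spaces are uncountable, the equivalence fails for a law with non-atomic marginals.*

In particular, for two infinitely supported variables, every single $\kappa^{(a,b)}$ with $a,b\ge1$ detects all dependence.

**Example 3.4 (Cross skewness).** The cross skewness independence criterion of Bonnier et al. (2023) measures the size of $\kappa^{(1,2)}$. For characteristic kernels it vanishes *if and only if $X_1$ and $X_2$ are independent or $X_2$ takes two values with probability $\frac12$ each*.

If $X_2$ has at least three support points, this is the case $i_1=1$ in Appendix B.5. If it has two, of masses $p$ and $1-p$, let $Z$ be the indicator of the first. The claim then follows from $\operatorname{cum}(f(X_1),Z,Z)=(1-2p)\operatorname{Cov}(f(X_1),Z)$.

### 3.3 Characterizing factorization

Call $\gamma$ *decomposable* if $(X_j)_{j\in S}$ and $(X_j)_{j\notin S}$ are independent for some non-empty proper subset $S$ of $[d]$. For characteristic kernels, this is the property detected by the cumulants indexed by $\mathbb N_+^d$.

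**Theorem 7 (The threshold $d-1$).** *Let the kernels be characteristic.*

1. *A law $\gamma$ is decomposable if and only if $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\{1,\dots,d-1\}^d$.*
2. *Fix $\mathbf i$ with $\min_j i_j\ge d-1$. A law $\gamma$ with non-atomic marginals is decomposable if and only if $\kappa^{\mathbf i}(\gamma)=0$.*
3. *On uncountable spaces, item 2 fails for every $\mathbf i\in\mathbb N_+^d$ with $\min_j i_j<d-1$.*

For $d=2$ the threshold index gives HSIC. For $d=3$ it gives $\kappa^{(2,2,2)}$, which has the converse property that the Streitberg interaction lacks.

Point separation is not enough here. Take linear kernels and independent, bounded, non-constant $U,V,W$. The vector $(U+V,V+W,W+U)$ is indecomposable, yet all its cumulants indexed by $\mathbb N_+^3$ vanish.

## 4 Conclusion

The sequence of kernelized cumulants is highly redundant. For point-separating kernels, very sparse sets of degrees suffice, provided they meet the right arithmetic classes. For characteristic kernels and non-atomic marginals, one cumulant per subset of variables suffices. It remains open how small the supports in Theorem 6 can be, and how the choice of cumulant affects the power of a test.

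## Appendix A Technical background

Section A.1 prepares Theorems 2 and 5. Sections A.2 and A.3 prepare the results for characteristic kernels.

### A.1 Cumulants as power sums

Let $W$ be a bounded complex random variable. Then $M_W(z)=\mathbb Ee^{zW}$ is entire of exponential type. For $w\ne0$, let $n_W(w)$ be its order of vanishing at $1/w$. Hadamard's factorization theorem gives $\sum n_W(w)|w|^2<\infty$ and
$$
M_W(z)=e^{z\mathbb EW}\prod_w\big((1-wz)e^{wz}\big)^{n_W(w)},\qquad
\operatorname{cum}_m(W)=-(m-1)!\sum_wn_W(w)w^m\quad(m\ge2).\tag{2}
$$
In the next lemma we group frequencies modulo roots of unity, as in the Skolem–Mahler–Lech theorem.

**Lemma 1 (Power sums with integer weights).** *Let $\varepsilon:\mathbb C\setminus\{0\}\to\mathbb Z$ satisfy $\sum|\varepsilon(w)||w|^2<\infty$. Suppose that $\sum\varepsilon(w)w^m=0$ for all $m\in\Lambda$ with $m\ge2$.*

1. *If every $\Lambda_{g,q}$ is large, then $\varepsilon=0$.*
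2. *If every $\Lambda\cap q\mathbb N$ is large, then $\sum_\xi\varepsilon(\xi w)=0$ for every $w$, where $\xi$ runs over all roots of unity.*

*Proof.* Write $\mathrm e(x)=e^{2\pi\mathrm ix}$, and fix $\rho>0$. Only finitely many $w$ with $|w|\ge\rho$ have $\varepsilon(w)\neq0$. Their phases $w/|w|$ therefore lie in a group
$$
\{\zeta^l\,\mathrm e(\mathbf n\cdot\theta):0\le l<q,\ \mathbf n\in\mathbb Z^r\},
$$
where $\zeta=\mathrm e(1/q)$, $r\ge1$, and $1,\theta_1,\dots,\theta_r$ are rationally independent. Define integer polynomials $B_{\mathbf n}(x)=\sum_{l<q}\varepsilon(\rho\zeta^l\mathrm e(\mathbf n\cdot\theta))x^l$. Then
$$
T(m):=\sum_{|w|=\rho}\varepsilon(w)(w/\rho)^m=\sum_{\mathbf n}B_{\mathbf n}(\zeta^m)\,\mathrm e(m\,\mathbf n\cdot\theta).
$$
Also, $\sum_{|w|<\rho}\varepsilon(w)(w/\rho)^m\to0$ by dominated convergence.

*Claim: if $T(m)\to0$ along a large set $E$, then some $a\in E$ satisfies $B_{\mathbf n}(\zeta^a)=0$ for all $\mathbf n$.*

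For some $a\in E$, the closure of $\{m\theta:m\in E,\ m\equiv a\bmod q\}$ has positive measure. All but countably many of its points are limits along sequences with $m\to\infty$. The trigonometric polynomial $x\mapsto\sum_{\mathbf n}B_{\mathbf n}(\zeta^a)\mathrm e(\mathbf n\cdot x)$ vanishes at those points. Its zero set thus has positive measure, so it is identically zero. This proves the claim.

For item 1, suppose $\varepsilon\ne0$, and let $\rho$ be the largest modulus in its support. Then $T(m)\to0$ along $\Lambda$. For each $g\mid q$, the claim with $E=\Lambda_{g,q}$ shows that every $B_{\mathbf n}$ vanishes at a primitive $(q/g)$-th root of unity. Cyclotomic polynomials are irreducible over $\mathbb Q$, so $B_{\mathbf n}$ vanishes at all such roots. Hence $B_{\mathbf n}$ has $q$ distinct zeros and degree less than $q$. So all $B_{\mathbf n}$ are zero, contrary to the choice of $\rho$.

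For item 2, suppose the conclusion fails, and let $\rho$ be the largest modulus at which it does. For $m\in q\mathbb N$, each circle of radius greater than $\rho$ contributes zero to $\sum\varepsilon(w)w^m$. Hence $T(m)\to0$ along $\Lambda\cap q\mathbb N$. The claim gives $B_{\mathbf n}(1)=0$ for all $\mathbf n$. This is the conclusion at modulus $\rho$, a contradiction. ∎

**Lemma 2 (Rational quotients).** *Let $h$ be a real rational function with $h(0)=1$ and no real zeros or poles. Then $h=M_\alpha/M_\beta$, a quotient of moment generating functions of compactly supported laws on $\mathbb R$.*

*Proof.* By convolution, such quotients form a multiplicative group. It is therefore enough to treat $h(z)=((z-a)^2+b^2)/(a^2+b^2)$ with $b>0$. We have
$$
\int_0^{\pi/b}e^{(z-a)x}\sin(bx)\,dx=\frac{b\,(1+e^{(z-a)\pi/b})}{(z-a)^2+b^2}.
$$
Take $\alpha$ proportional to $\delta_0+e^{-a\pi/b}\delta_{\pi/b}$, and $\beta$ with density proportional to $e^{-ax}\sin(bx)$ on $[0,\pi/b]$. ∎

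### A.2 Cumulant measures

The first lemma uses the coordinate-by-coordinate argument known for HSIC (Lyons, 2013; Gretton, 2015).

**Lemma 3 (Removing the kernels).** *For characteristic kernels, $\kappa^{\mathbf i}(\gamma)=\kappa^{\mathbf i}(\eta)$ implies $\nu^{\mathbf i}(\gamma)=\nu^{\mathbf i}(\eta)$. If $\deg\mathbf i\ge2$, then $\kappa^{\mathbf i}(\gamma)=0$ implies $\nu^{\mathbf i}(\gamma)=0$.*

*Proof.* Let $L(g_1,\dots,g_m)$ be the integral of $g_1\otimes\dots\otimes g_m$ against $\nu^{\mathbf i}(\gamma)-\nu^{\mathbf i}(\eta)$. By (1), $L$ vanishes when some $g_l$ is constant, and also when all $g_l$ are RKHS functions.

With all arguments but one fixed, $L$ is thus a finite signed measure of total mass zero. Such a measure is a multiple of a difference of probability measures, so it is zero if it annihilates a characteristic RKHS. We may therefore replace the arguments one at a time by arbitrary bounded Borel functions. This gives the first statement. For the second, take $\eta$ to be a point mass. ∎

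**Lemma 4 (Descent).** *Let $\gamma$ and $\eta$ have non-atomic marginals, and let $\mathbf l\le\mathbf i$ have the same support as $\mathbf i$. Then $\nu^{\mathbf i}(\gamma)=\nu^{\mathbf i}(\eta)$ implies $\nu^{\mathbf l}(\gamma)=\nu^{\mathbf l}(\eta)$, and $\nu^{\mathbf i}(\gamma)=0$ implies $\nu^{\mathbf l}(\gamma)=0$.*

*Proof.* By induction and symmetry, assume $i_1\ge2$ and $\mathbf l=(i_1-1,i_2,\dots,i_d)$. Restrict $\nu^{\mathbf i}(\gamma)$ to the diagonal $\{y_1=y_2\}$ and delete the coordinate $y_2$.

If $\pi$ separates $1$ and $2$, then $\gamma_\pi^{\mathbf i}$ gives the diagonal mass zero, because the law of $X_1$ has no atoms. Otherwise $\gamma_\pi^{\mathbf i}$ is carried by the diagonal. Deleting $2$ maps the partitions of this second kind bijectively onto the partitions of the remaining elements, and it preserves $|\pi|$. So this linear operation sends $\nu^{\mathbf i}(\gamma)$ to $\nu^{\mathbf l}(\gamma)$, and likewise for $\eta$. ∎

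### A.3 Bernoulli cumulants

Let $Q_m(p)$ be the $m$-th cumulant of a Bernoulli variable with mean $p$. Differentiating $\log(1-p+pe^t)$ gives the classical recursion
$$
Q_1(x)=x,\qquad Q_{m+1}(x)=x(1-x)Q_m'(x).\tag{3}
$$
By induction, $Q_m\in\mathbb Z[x]$ has degree $m$, with $Q_m'(0)=1$ and $Q_m'(1)=\pm1$. For $m\ge2$ we also have $Q_m(1-x)=(-1)^mQ_m(x)$, and Rolle's theorem shows that $Q_m$ has $m$ simple roots in $[0,1]$, including $0$ and $1$. It follows from (3) that $Q_m$ and $Q_{m-1}$ have no common root in $(0,1)$.

Let $A$ be an event of probability $p\in(0,1)$, and use a subscript $A$ for conditioning on $A$. If $g$ vanishes off $A$, then $\mathbb Ee^{t1_A+g}=1-p+p\exp(t+\log\mathbb E_Ae^g)$. The chain rule now gives the following case of the formula of Brillinger (1969). For $1\le n\le m$ and $g_1,\dots,g_n$ vanishing off $A$,
$$
\operatorname{cum}(g_1,\dots,g_n,\underbrace{1_A,\dots,1_A}_{m-n})=\sum_{\pi\in P(n)}Q_{m-n+|\pi|}(p)\prod_{B\in\pi}\operatorname{cum}_A(g_l:l\in B).\tag{4}
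$$

**Lemma 5 (Non-degeneracy).** *Consider a finite probability space with at least three points, all of positive mass, and let $m\ge2$. If $\operatorname{cum}(\psi,f_2,\dots,f_m)=0$ for all $f_2,\dots,f_m$, then $\psi$ is constant.*

*Proof.* Suppose $\psi$ is not constant, and let $x$ be a point where it is maximal. Let $A$ be the complement of $\{x\}$ and put $g=\psi-\psi(x)$. Then $\mathbb E_Ag<0$, so (4) with $n=1$ gives $Q_m(p)=0$. Hence $Q_{m-1}(p)\ne0$, and (4) with $n=2$ gives $\operatorname{Var}_A(g)=0$.

Thus $\psi$ is constant off $x$. In the same way, it is constant off a point $y$ where it is minimal. Evaluating at a third point gives $\psi(x)=\psi(y)$, a contradiction. ∎

**Lemma 6 (Conjugating roots).** *Let $x,y\in(0,1)$ be roots of $Q_m$ with $x+y<1$. Every automorphism of the splitting field of $Q_m$ over $\mathbb Q$ permutes the roots in $(0,1)$, and some automorphism $\sigma$ satisfies $\sigma(x)+\sigma(y)>1$.*

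*Proof.* The first statement holds because the only other roots are $0$ and $1$.

For a root $x\in(0,1)$, put $u_x=(1-x)/x$. By (3), $u_x$ is a root of $(1+u)^{m-2}Q_{m-1}'(1/(1+u))$. This is a monic integer polynomial in $u$ with constant term $\pm1$, so $u_x$ is an algebraic unit. All its conjugates are positive. Consequently $\prod_\sigma\sigma(u_xu_y)=1$.

Since $u_xu_y=1+(1-x-y)/(xy)>1$, some $\sigma$ has $\sigma(u_xu_y)<1$. The same formula then gives $\sigma(x)+\sigma(y)>1$. ∎

**Lemma 7 (Separating points).** *Let $m\ge4$, and let $a,b>0$ be distinct.*

1. *If $a+b>2$, then $Q_m(a)\ne Q_m(b)$.*
2. *If $a>1$, then $Q_l(a)\ne Q_l(b)$ for some $l\in\{m-2,m-1,m\}$.*

*Proof.* For item 1, assume $a>b$. Every root $\rho$ of $Q_m$ satisfies $(a-\rho)^2-(b-\rho)^2=(a-b)(a+b-2\rho)>0$. Hence $|Q_m(a)|>|Q_m(b)|$.

For item 2, we may assume $b<1$ by item 1. Apply $x(1-x)\frac d{dx}$ to the identity $Q_{m-1}/Q_{m-2}=\sum_\rho x(1-x)/(x-\rho)$, where $\rho$ now runs over the roots of $Q_{m-2}$. This yields
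$$
Q_mQ_{m-2}-Q_{m-1}^2=x(x-1)\sum_\rho\Big(\frac{Q_{m-2}(x)}{x-\rho}\Big)^2\big((x-\rho)^2+\rho(1-\rho)\big).
$$
The right side is positive at $a$ and non-positive at $b$. ∎

## Appendix B Proofs

In each equivalence, one implication is immediate: equal laws have equal cumulants, and cumulants vanish across independent groups. We prove the other implication and the sharpness statements.

### B.1 Proof of Theorem 2

*Item 1.* Let $f_j\in\mathcal H_j$, and let $W$ and $W'$ denote $\sum_jf_j(X_j)$ under $\gamma$ and under $\eta$. Both variables are bounded. By (1) and multilinearity, $\operatorname{cum}_m(W)=\operatorname{cum}_m(W')$ for $m\in\Lambda$. By (2) and Lemma 1, $n_W=n_{W'}$. The means agree because $1\in\Lambda$, so $M_W=M_{W'}$.

Let $\Phi(x)=(k_j(x_j,\cdot))_{j\in[d]}$. We have shown that the images of $\gamma$ and $\eta$ under $\Phi$ have the same characteristic functional on the separable Hilbert space $\bigoplus_j\mathcal H_j$. Hence these images coincide. The map $\Phi$ is a continuous injection between Polish spaces, so it sends Borel sets to Borel sets by the Lusin–Souslin theorem. Therefore $\gamma=\eta$.

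*Item 2.* Choose $N\equiv1\pmod q$ larger than every element of $\Lambda_{g,q}$. Let $\zeta=e^{2\pi\mathrm i/q}$ and $\omega=e^{\mathrm i}$. The Ramanujan sums
$$
b_l=\sum_{1\le a\le q,\ \gcd(a,q)=g}\zeta^{-al}
$$
are integers. The sum $\sum_{l=0}^{q-1}b_l\zeta^{ln}$ equals $q$ if $\gcd(n,q)=g$, and $0$ otherwise. Put
$$
h(z)=\prod_{l=0}^{q-1}\big[(1-\omega\zeta^lz^N)(1-\bar\omega\zeta^{-l}z^N)\big]^{b_l}.
$$
Each bracket is a real polynomial without real zeros. So $h=M_\alpha/M_\beta$ by Lemma 2. Near zero,
$$
\log h(z)=-2q\sum_{n\ge1,\ \gcd(n,q)=g}\frac{\cos n}{n}\,z^{Nn}.
$$
This series is nonzero, and none of its exponents lies in $\Lambda$. Thus $\alpha\ne\beta$, while their cumulants agree in all degrees in $\Lambda$. A common rescaling moves both laws into $[-1,1]$. ∎

### B.2 Proof of Theorem 3

A law with masses $p$ and $1-p$ at $x$ and $y$ has $\kappa^{(m)}=Q_m(p)\,(k(x,\cdot)-k(y,\cdot))^{\otimes m}$. Since $Q_m(0)=Q_m(1)$, the polynomial $Q_m$ is not injective on $(0,1)$. This proves the last statement.

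Now suppose that $\gamma$ has at least three support points and $\kappa^{(m)}(\gamma)=\kappa^{(m)}(\eta)$. By Lemma 3, all joint cumulants of order $m$ of bounded Borel functions agree under the two laws.

**Step 1: reduction to three points.** It suffices to show that $\gamma$ and $\eta$ agree on every partition into three Borel sets of positive $\gamma$-mass. Indeed, any Borel set is a union of cells of a finite partition with at least three cells of positive $\gamma$-mass. By merging the other cells, each of these positive cells becomes a member of a three-set partition. The two laws then agree on all positive cells, and hence also on the null ones.

So consider the space $\{0,1,2\}$, with masses $p_x>0$ under $\gamma$ and $q_x$ under $\eta$. If $q_x=0$, then $\psi=1_{\{x\}}$ contradicts Lemma 5 for $\gamma$. Hence all $q_x$ are positive. Indicators of points give $Q_m(p_x)=Q_m(q_x)$. Call $x$ *regular* if this value is nonzero.

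**Step 2: regular points.** Let $x$ be regular, and let $A$ be the complement of $\{x\}$. Then $Q_m(1-p_x)=Q_m(1-q_x)\ne0$. By (4) with $n=1$, the conditional laws on $A$ agree. If two points are regular, all ratios $p_y/q_y$ are therefore equal, and we are done.

At least one point is regular. Otherwise $p_0,p_1,p_2$ are all roots of $Q_m$, and Lemma 6 gives $\sigma$ with $\sigma(p_1)+\sigma(p_2)>1$ and $\sigma(p_0)>0$. This contradicts $p_0+p_1+p_2=1$.

**Step 3: exactly one regular point.** Suppose only $0$ is regular. Then $p_1,p_2,q_1,q_2$ are roots of $Q_m$. This forces $m\ge4$, since $Q_2$ has no root in $(0,1)$ and $Q_3$ has only $\frac12$.

Put $p=p_1+p_2$ and $q=q_1+q_2$. By Step 2, $r:=p_1/p=q_1/q$. It remains to prove $p=q$, so suppose $p\ne q$.

Let $g$ take the values $0,\,1-r,\,-r$ at the points $0,1,2$. Conditionally on $A=\{1,2\}$, under either law, its first three cumulants are $0$, $r(1-r)$ and $r(1-r)(1-2r)$. We already know that $Q_m(p)=Q_m(q)$. Formula (4) with $n=2$ and $n=3$ adds
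$$
Q_{m-1}(p)=Q_{m-1}(q),\qquad(1-2r)\big(Q_{m-2}(p)-Q_{m-2}(q)\big)=0.
$$
For every automorphism $\sigma$ as in Lemma 6, the numbers $\sigma(p)$ and $\sigma(q)$ are distinct and positive. Each equality $Q_l(p)=Q_l(q)$ is inherited by them.

- If $r=\frac12$, then $p_1+q_1=(p+q)/2<1$. Lemma 6 applied to $p_1,q_1$ gives $\sigma(p)+\sigma(q)>2$. This contradicts item 1 of Lemma 7.
- If $r\ne\frac12$, then $Q_l(p)=Q_l(q)$ for $l=m-2,m-1,m$. Lemma 6 applied to $p_1,p_2$ gives $\sigma(p)>1$. This contradicts item 2 of Lemma 7. ∎

### B.3 Proof of Theorem 4

*Item 1.* The indices with singleton support show that $\gamma$ and $\eta$ have the same marginals. This uses Theorem 3, or the characteristic property if the degree is one. In particular, the marginals of $\eta$ are non-atomic.

Let $\mathbf 1_S$ be the indicator vector of $S$. Lemmas 3 and 4 give $\nu^{\mathbf 1_S}(\gamma)=\nu^{\mathbf 1_S}(\eta)$ for all non-empty $S$. The moment–cumulant formula
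$$
\mathbb E\prod_jg_j(X_j)=\sum_{\pi\in P(d)}\prod_{S\in\pi}\operatorname{cum}(g_j(X_j):j\in S)
$$
now gives $\gamma=\eta$.

*Item 2.* On each $\mathcal X_j$, choose a non-atomic law $\lambda_j$ and a $\{\pm1\}$-valued Borel function $\phi_j$ with mean zero. Let $\lambda=\bigotimes_j\lambda_j$, and for the missing support $S$ put
$$
\gamma=\Big(1+\tfrac12\prod_{j\in S}\phi_j\Big)\lambda\ne\lambda.\tag{5}
$$
Let $\mathbf i$ have support $T\ne S$. If $T\not\supseteq S$, the marginals of $\gamma$ and $\lambda$ on $T$ agree. If $T\supsetneq S$, both cumulants vanish, since the variables in $S$ are independent of the others. In both cases $\kappa^{\mathbf i}(\gamma)=\kappa^{\mathbf i}(\lambda)$. ∎

### B.4 Proof of Theorem 5

*Item 1.* Let $f_l\in\mathcal H_l$, fix $j<d$, and put $U=f_j(X_j)$ and $V=\sum_{l>j}f_l(X_l)$. We show that $U$ and $V$ are independent. Doing so for every $j$ shows that $\sum_lf_l(X_l)$ has the same law under $\gamma$ as under the product of its marginals. The argument in B.1 then finishes the proof.

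By hypothesis and multilinearity,
$$
\operatorname{cum}_m(U+tV)=\operatorname{cum}_m(U)+\operatorname{cum}_m(tV)\qquad(m\in\Lambda,\ t\in\mathbb C).
$$
So item 2 of Lemma 1 applies to $\varepsilon=n_{U+tV}-n_U-n_{tV}$.

Write $M(s,\tau)=\mathbb Ee^{sU+\tau V}$, and let $D$ be an open disc centered at $0$ on which $M_V$ has no zeros. Suppose $\tau\in D$ and $M(s,\tau)=0$. Then $s\ne0$. Taking $t=\tau/s$ and $w=1/s$ in Lemma 1, we find a root of unity $\xi$ with $M_U(\xi s)M_V(\xi\tau)=0$. Since $\xi\tau\in D$, it follows that $M_U(\xi s)=0$. Thus, for all $\tau\in D$, the zeros of $M(\cdot,\tau)$ lie in one countable set $Z$.

Choose a circle $|s|=R$ that avoids $Z$. For $n\ge0$, the integral
$$
\frac1{2\pi\mathrm i}\oint_{|s|=R}s^n\,\frac{\partial_sM(s,\tau)}{M(s,\tau)}\,ds
$$
is the $n$-th power sum of the zeros inside the circle. It is continuous in $\tau\in D$ and takes countably many values, so it is constant. As $n$ is arbitrary and $R$ can be arbitrarily large, $M(\cdot,\tau)$ and $M(\cdot,0)=M_U$ have the same zeros with multiplicity.

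Hadamard's theorem now gives $M(s,\tau)=M_U(s)M_V(\tau)e^{c(\tau)s}$. So, near the origin, $\log(M/(M_UM_V))$ is linear in $s$. Exchanging the roles of $U$ and $V$ shows that it is linear in $\tau$. It therefore equals $cs\tau$ for a real constant $c$. By analytic continuation, $M(s,\tau)=M_U(s)M_V(\tau)e^{cs\tau}$ everywhere.

For real $s=\tau\to\infty$, the logarithms of the three moment generating functions are $O(s)$, because the variables are bounded. Hence $c=0$, and $U$ and $V$ are independent.

*Item 2.* Let $N$ be a positive even multiple of $q$ exceeding every element of $\Lambda\cap q\mathbb N$. By Lemma 2, $1+z^N=M_\alpha(z)/M_\beta(z)$. Let $(X_1,X_2)\sim\frac12(\alpha^{\otimes2}+\beta^{\otimes2})$, and let the other variables be constant.

The covariance of $1_A(X_1)$ and $1_A(X_2)$ is $(\alpha(A)-\beta(A))^2/4$, so $X_1$ and $X_2$ are dependent. Their cumulant generating function is
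$$
\log M_\beta(s)+\log M_\beta(\tau)+\log\frac{1+(1+s^N)(1+\tau^N)}2 .
$$
Every mixed monomial in it has degree divisible by $N$, hence outside $\Lambda$. Rescale into $[-1,1]$. ∎

### B.5 Proof of Theorem 6

Item 2 follows from the law (5). For item 1, we induct on the size of a subset of the variables. It suffices to prove joint independence under two assumptions: any $d-1$ of the variables are independent, and $\kappa^{\mathbf i}(\gamma)=0$ for one $\mathbf i\in\mathbb N_+^d$.

By Lemma 3, $\nu^{\mathbf i}(\gamma)=0$. This property passes to discretizations by finite Borel partitions. Any finite partitions can be refined to have the required numbers of cells of positive mass. After discarding null cells, we may therefore assume that all spaces are finite, all marginal masses are positive, and
$$
|\mathcal X_1|>(i_1-1)\prod_{j\ge2}(i_j+1),\qquad|\mathcal X_j|\ge3\quad(j\ge2).\tag{6}
$$

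Put $C(g_1,\dots,g_d)=\mathbb E\prod_jg_j(X_j)-\prod_j\mathbb Eg_j(X_j)$. This multilinear form vanishes when any argument is constant. We must show that $C=0$.

For functions $f_j$, define the formal series
$$
M(z)=\mathbb Ee^{\sum_jz_jf_j(X_j)},\qquad e_j=\frac{e^{z_jf_j}}{\mathbb Ee^{z_jf_j(X_j)}}.
$$
A prime omits the first coordinate, as in $z'$, $\mathbf i'$ and $e'$. Square brackets extract coefficients. The hypothesis says that $[z^{\mathbf i}]\log M=0$ for all $f_1,\dots,f_d$.

**Step 1: a linear statement.** *For fixed $g$, if $[z'^{\,\mathbf i'}]\,C(g,e')=0$ for all $f_2,\dots,f_d$, then $C(g,\cdot)=0$.*

For $j\ge2$ and any function $\psi$ on $\mathcal X_j$,
$$
\mathbb E\big(\psi\cdot[z_j^{i_j}]e_j\big)=\operatorname{cum}(\psi,f_j,\dots,f_j)/i_j!,
$$
with $i_j$ copies of $f_j$. By polarization and Lemma 5, a centered $\psi$ that is orthogonal to all the functions $[z_j^{i_j}]e_j$ is zero. So these functions and the constants span $\mathbb R^{\mathcal X_j}$. Since $[z'^{\,\mathbf i'}]C(g,e')=C(g,[z_2^{i_2}]e_2,\dots,[z_d^{i_d}]e_d)$, the statement follows.

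**Step 2: the case $i_1=1$.** Because $X_2,\dots,X_d$ are independent,
$$
\frac{M(z)}{M(0,z')}=1+z_1\big(\mathbb Ef_1+C(f_1,e')\big)+O(z_1^2).\tag{7}
$$
If $i_1=1$, the hypothesis reads $[z'^{\,\mathbf i'}]C(f_1,e')=0$. Step 1 gives $C=0$.

**Step 3: the case $i_1\ge2$.** The hypothesis is a polynomial identity in the values of the $f_j$, which we now regard as indeterminates. For $x\in\mathcal X_1$, write $t_x=f_1(x)$, let $p_x$ be the mass of $x$, and put
$$
N_x(z')=\mathbb E\big(1_{\{X_1=x\}}e^{\sum_{j\ge2}z_jf_j(X_j)}\big)=M(0,z')\big(p_x+C(1_{\{x\}},e')\big).
$$
Then $\partial_{t_x}\log M=z_1e^{z_1t_x}N_x/M$. Differentiating the hypothesis in $t_x$ therefore gives
$$
\sum_{n=0}^{i_1-1}\frac{t_x^{\,i_1-1-n}}{(i_1-1-n)!}\,b_{x,n}=0,\qquad b_{x,n}=[z_1^nz'^{\,\mathbf i'}]\frac{N_x}M.\tag{8}
$$

Let $\mathbb K$ be the field generated over $\mathbb R$ by the values of $f_2,\dots,f_d$. Let $\mathbb L$ be generated over $\mathbb K$ by the coefficients $[z^{\mathbf l}]M$ with $1\le l_1<i_1$ and $\mathbf l'\le\mathbf i'$. All the $b_{x,n}$ in (8) lie in $\mathbb L$.

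By (6), the transcendence degree of $\mathbb L$ over $\mathbb K$ is less than $|\mathcal X_1|$. The $t_x$ are algebraically independent over $\mathbb K$, so some $t_x$ is transcendental over $\mathbb L$. For this $x$, equation (8) forces $b_{x,0}=b_{x,1}=0$.

The first equality says that $[z'^{\,\mathbf i'}]C(1_{\{x\}},e')=0$. By Step 1, $C(1_{\{x\}},\cdot)=0$, so $N_x=p_xM(0,z')$. By (7), the second equality then becomes $-p_x[z'^{\,\mathbf i'}]C(f_1,e')=0$. Step 1 again gives $C=0$. ∎

### B.6 Proof of Theorem 7

*Item 1.* Suppose the stated cumulants vanish and $\gamma$ is indecomposable. By Lemma 3, the corresponding cumulant measures vanish. For each of the finitely many bipartitions of $[d]$, some product of Borel sets witnesses dependence. Discretizing by these sets, we may assume that all $\mathcal X_j$ are finite.

Let $G(g_1,\dots,g_d)=\mathbb E\prod_jg_j(X_j)$, viewed as a real polynomial in the values of the $g_j$. Fix functions $h_j$, and put $F(t)=G(1+t_1h_1,\dots,1+t_dh_d)$.

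Expand $\log F$ in the joint cumulants of the variables $\log(1+t_jh_j(X_j))$. The term of multi-index $\mathbf i$ contains only monomials $t^{\mathbf l}$ with $\mathbf l\ge\mathbf i$ and with the same support as $\mathbf i$. Hence $\log F$ has no monomial with exponent in $\{1,\dots,d-1\}^d$. It follows that every monomial of the polynomial
$$
R:=F^d\,\partial_1\cdots\partial_d\log F=\sum_{\pi\in P(d)}c_\pi F^{d-|\pi|}\prod_{B\in\pi}\partial_BF\tag{9}
$$
is divisible by some $t_j^{d-1}$. Here $\partial_B=\prod_{j\in B}\partial/\partial t_j$.

On the other hand, $R$ has degree at most $d-2$ in each variable. To see this for $t_1$, write $F=a+bt_1$, where $a$ and $b$ are polynomials in $t_2,\dots,t_d$. If $b=0$, then $R=0$. Otherwise $\partial_1\log F=(t_1+a/b)^{-1}$. Applying $\partial_2\cdots\partial_d$ gives a linear combination of $(t_1+a/b)^{-n}$ for $2\le n\le d$, with coefficients free of $t_1$. Multiplication by $F^d=b^d(t_1+a/b)^d$ gives the bound.

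These two properties force $R=0$, for every choice of the $h_j$.

In (9), set all $t_j=1$ and $h_j=g_j-1$. Then $F=G$ and $\partial_jF=G-G_j$, where $G_j$ is $G$ with $g_j$ replaced by $1$. Every term of (9), except that of the partition into singletons, contains a factor $G$. Therefore $G$ divides $\prod_jG_j$.

Each $G_j$ is nonzero of degree $d-1$, whereas $G$ has degree $d$. By unique factorization, $G$ is reducible: $G=G'G''$ with both factors non-constant. The polynomial $G$ is homogeneous of degree one in each group of variables $g_j$. Its factors are then homogeneous in each group, with degrees summing to one. So $G'$ involves only the groups in a non-empty proper set $S$, and $G''$ involves only the others.

Setting the functions in either set equal to $1$, and using $G(1,\dots,1)=1$, we obtain
$$
\mathbb E\prod_jg_j(X_j)=\mathbb E\prod_{j\in S}g_j(X_j)\cdot\mathbb E\prod_{j\notin S}g_j(X_j).
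$$
This contradicts indecomposability.

*Item 2.* Combine item 1 with Lemmas 3 and 4.

*Item 3.* Say $i_1\le d-2$. We use a non-atomic version of the law with which Guella (2026, Lemma 3.7) treats the Streitberg interaction. With $\lambda$ and $\phi_j$ as in B.3, let
$$
\gamma=\Big(1+\frac1d\,\phi_1\sum_{j\ge2}\phi_j\Big)\lambda .
$$
Its marginals are the $\lambda_j$. Every $X_j$ with $j\ge2$ is dependent on $X_1$, so $\gamma$ is indecomposable.

For bounded $f_j$, put $M_j(z_j)=\int e^{z_jf_j}d\lambda_j$ and $u_j(z_j)=M_j(z_j)^{-1}\int\phi_je^{z_jf_j}d\lambda_j$. Then $u_j(0)=0$, and
$$
\log\mathbb Ee^{\sum_jz_jf_j(X_j)}=\sum_j\log M_j(z_j)+\sum_{n\ge1}\frac{(-1)^{n-1}}{n\,d^n}\,u_1^n\Big(\sum_{j\ge2}u_j\Big)^n .
$$
A monomial involving all of $z_1,\dots,z_d$ can only come from a term with $n\ge d-1$, so it is divisible by $z_1^{d-1}$. The coefficient of $z^{\mathbf i}$ thus vanishes for all $f_j$. By polarization and (1), $\kappa^{\mathbf i}(\gamma)=0$. ∎
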